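# Cycles in BKBs - Realizable Graphs and Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian Knowledge Bases (BKBs) are sets of probabilistic rules whose dependency graph, unlike that of a Bayes network, may have cycles. We ask which directed graphs occur. The question is posed for *total* BKBs, a class in which Rosen, Shimony and Santos showed that rule weights are conditional probabilities.

Deciding whether a given graph is the graph of a total BKB is NEXP-complete, even if the graph is acyclic apart from one edge. The difficulty is governed by the number of vertices with more than five parents: the problem is $\Sigma_2^p$-complete with none, PSPACE-complete with one, and NEXP-complete with two. Some graphs on $n$ vertices occur, but only with $2^{\Omega(n)}$ rules. We also give exact graphical criteria for two variants: when the rules must form decision trees, and when an edge counts only if it affects a weight.

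## 1 Introduction

A graphical model is usually drawn before its numbers are filled in, so it matters which drawings can be filled in at all. For Bayes networks, the graph need only be acyclic. Bayesian Knowledge Bases (BKBs [13]) replace probability tables by mutually exclusive if-then rules, and their graphs may have cycles. For example, a variable $Z$ may determine whether $X$ causes $Y$ or $Y$ causes $X$. The graph then has a cycle between $X$ and $Y$, although no single inference uses both of its edges.

Rosen, Shimony and Santos [12] gave BKBs a semantics in which gaps in the rules are filled by defaults. Their Theorem 6 isolates a class in which defaults are never needed and the weights are conditional probabilities. We call these BKBs *total*. They observed that total BKBs can have useful cycles, whereas BKBs with fully enumerated tables cannot. This raises a question that does not seem to have been considered: *which directed graphs are the graphs of total BKBs?* We call such graphs *realizable*. Only the graph is given, and the domains, rules and weights may be chosen freely.

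We show that realizability is NEXP-complete, already for a Bayes network graph with one edge added. The problem therefore lies in neither NP nor coNP, unconditionally. We also determine its complexity for every number of high in-degree vertices, and exhibit graphs that can be realized only with exponentially many rules. The difficulty comes from the variables that rules must mention in order to be mutually exclusive. If only edges that affect a weight are counted, a graph occurs exactly when it avoids a simple obstruction that we call a *trap*. Graphs realizable with decision trees [4] have an exact description as well.

Earlier work on cyclic models mostly starts from a fully specified model. Milch et al. [9] give conditions under which a contingent Bayes network defines a distribution, and Malik [8] studies when a cyclic circuit is combinational. The closest work that starts from a bare graph is that of Tselentis and Baumeler [15], on quantum and classical processes that need not have any causal order. They proved that every cycle must contain two vertices with a common parent, conjectured the converse, and proved the converse when all cycles are chordless (see also [2]). Their condition does not suffice for BKBs. Our constructions in Section 3 use their device of letting each vertex name one of its children.

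NEXP-complete properties of explicitly given graphs are also known from the study of fixed points and periods of Boolean networks [5, 6]. In [5], as here, bounding the in-degree brings the problem down to $\Sigma_2^p$. In those problems the hard choice is an update function for each vertex. Here nothing is computed, every combination of values is allowed, and the only choice is which parents to consult.

Section 2 recalls BKBs and restates totality combinatorially. Section 3 proves the graphical criteria, and Section 4 gives the complexity results. The longer proofs are in the appendix.

## 2 Background

We use the rule form of the definitions in [12]. Every variable $X$ has a finite domain $D(X)$ with at least two values. A *state* assigns values to some of the variables, and is *complete* if it assigns all of them. States are viewed as sets of instantiations. Two states are *compatible* if their union is a state.

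**Definition 1** A *BKB* is a set of rules $c\to X=x$, where $c$ is a state, each with a weight in $[0,1]$. Distinct rules with the same consequent must have incompatible antecedents (*mutual exclusion*). An *inference* $I$ is a set of rules that can be listed so that the consequents assign distinct variables and each antecedent consists of earlier consequents. Its state $st(I)$ is the set of its consequents, and its weight $w(I)$ is the product of its rule weights. It is *complete* if $st(I)$ is.

For $X$ not assigned by $I$, let $W(I,X)$ be the total weight of the rules for $X$ whose antecedents lie in $st(I)$. A BKB is *normalized* if always $W(I,X)\le1$, with equality when these rules cover $D(X)$. It is *grounded* if every rule occurs in an inference. It is *consequent-complete* if an antecedent used for one value of $X$ is used for all values of $X$. Such an antecedent is called a *context* of $X$.

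**Definition 2** A BKB is *total* if it is normalized, grounded and consequent-complete, and all its maximal inferences are complete. The *graph* of a BKB has the variables as vertices, and an edge $P\to X$ whenever $P$ occurs in the antecedent of a rule for $X$. A *realization* of a graph $G$ is a total BKB whose graph is $G$.

We write $Pa(X)$ for the set of parents of $X$. A *root* has no parents. Cycles are directed and simple, and a loop counts as a cycle.

Without totality our question would be trivial. Given any loopless graph, give each $X$ two values $0,1$ derived from the empty antecedent, and for each parent $P$ one more value derived from $P=0$. With weights $1/|D(X)|$, this BKB is normalized and grounded.

**Definition 3** A *reading scheme* assigns to each variable $X$ and complete state $S$ a set of variables $\rho_X(S)$, such that

$$\text{if } S' \text{ agrees with } S \text{ on } \rho_X(S), \text{ then } \rho_X(S')=\rho_X(S). \tag{1}$$

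If $P\in\rho_X(S)$, we say that $X$ *reads* $P$ in $S$, and that the edge $P\to X$ is *active* in $S$. The scheme is *acyclic* if no complete state has an active cycle. Its graph consists of the edges that are active in some state. Its contexts for $X$ are the restrictions of the complete states $S$ to $\rho_X(S)$.

**Proposition 1** *The total BKBs are exactly those obtained from an acyclic reading scheme by attaching a distribution on $D(X)$ to each context of each variable $X$.*

**Proof:** Let $K$ be total and $S$ a complete state. Take an inference that is maximal among those with state contained in $S$. If it were incomplete, some rule would extend it, and by consequent-completeness so would a rule with consequent in $S$. Hence it is complete. Thus $S$ contains a context of each $X$, which is unique by mutual exclusion. Let $\rho_X(S)$ be its set of variables. Uniqueness gives (1), and the inference orders the active edges topologically. The weights of each context sum to 1 because $K$ is grounded and normalized.

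Conversely, take an acyclic scheme. By (1), compatible contexts of a variable coincide, so the resulting rules are mutually exclusive. Each $S$ determines a complete inference $I_S$, and every inference is contained in some $I_S$. So is every rule, since no variable reads itself. Finally, $W(I,X)$ is 1 if $st(I)$ contains a context of $X$, and 0 otherwise. □

By (1), a variable that reads nothing in one state reads nothing in any state. Hence *a variable with parents reads at least one of them in every state*.

The realizable graphs can also be described without consequent-completeness. Recall that the *dominated weight* of $I$ is $w(I)\prod_X(1-W(I,X))$, the product being over unassigned variables. The *default distribution* spreads this weight uniformly over the complete states in which $I$ is the largest inference. It gives the event $st(I)$ probability $w(I)$ [12, Corollary 1].

**Proposition 2** *Let $K$ be normalized and grounded. Suppose that only complete inferences have non-zero dominated weight, and that every complete state has positive probability. Then the graph of $K$ is realizable.*

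**Proof:** Every complete state is the state of an inference, and no antecedent mentions its own consequent variable. So for every $S$, $X$ and $x\in D(X)$, exactly one rule for $X=x$ has its antecedent in $S$. Let $\rho_X(S)$ consist of the variables in these $|D(X)|$ antecedents. This is a reading scheme with the same graph as $K$.

Fix $S$, and let $I$ be an incomplete inference with $st(I)\subseteq S$. It has positive weight and zero dominated weight, so $W(I,X)=1$ for some unassigned $X$. The values offered by the corresponding rules have total probability 1 given $st(I)$, so by positivity they exhaust $D(X)$. Hence $X$ reads only variables assigned by $I$, and $I$ can be extended within $S$ to assign $X$. Repeating this from the empty inference orders the active edges topologically. □

## 3 Graphical Criteria for BKBs

In a total BKB, let $p_X(S)$ be the distribution attached to the context of $X$ in $S$. The *influence graph* has an edge $P\to X$ if $p_X$ differs on two complete states that differ only at $P$. It is a subgraph of the graph of the BKB. The two coincide when distinct contexts of each variable carry distinct distributions.

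**Definition 4** A *trap* is a non-empty set $T$ of vertices such that every member of $T$ has a parent in $T$, and no vertex outside $T$ has two children in $T$.

Intuitively, the members of a trap can all be kept waiting for one another, and no outside variable can coordinate them. The special case in which $T$ is a single cycle appears in [15].

**Theorem 1** *A graph is the influence graph of a total BKB if and only if it has no trap. In particular, realizable graphs have no traps.*

**Proof:** Suppose $T$ is a trap in an influence graph. Note that $p_X$ depends only on the parents of $X$ in that graph. For each $X\in T$, choose two states that differ only at a parent in $T$ and give different values of $p_X$. Let $a_X$ be their common restriction to $Pa(X)\setminus T$. These parent sets are pairwise disjoint, so some assignment $a$ to all variables outside $T$ contains every $a_X$. Thus no $p_X$ with $X\in T$ is constant on the completions of $a$.

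Now take any completion of $a$. By acyclicity, some $X\in T$ reads no member of $T$ in it. The context of $X$ then lies in $a$, so $p_X$ is constant on the completions of $a$, a contradiction.

Conversely, let $G$ have no trap. Let the values of each variable be its children together with two dummy values. Say that $X$ is *called* in a complete state if all its parents have the value $X$. A state $a$ *settles* an unassigned variable $X$ if $X$ is called in all completions of $a$ or in none.

Every incomplete state $a$ settles some variable. Otherwise every unassigned $X$ has an unassigned parent, and all its assigned parents have the value $X$. The unassigned variables would then form a trap.

Build a decision tree over all the variables, testing at the node reached by $a$ a variable that $a$ settles. Let $X$ read in $S$ the variables tested before it on the branch of $S$. This is an acyclic reading scheme, and each context of $X$ determines whether $X$ is called. Attach one distribution to the contexts where it is called, and a different one to the others. The influence graph is exactly $G$.

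For the last claim, give the contexts of a realization distinct distributions. □

The rules in this construction may mention variables that are not parents in $G$, so it need not realize $G$. We next consider realizations of a familiar restricted form. A total BKB is *tree-structured* if the contexts of each variable are the root-to-leaf assignments of a decision tree.

**Theorem 2** *A graph has a tree-structured realization if and only if the parents of each vertex $X$ can be given a linear order $<_X$ with the following property. Every cycle has two distinct edges $P\to X$ and $Q\to Y$ for which some vertex $Z$ satisfies $Z<_XP$ and $Z<_YQ$. In that case polynomially many rules suffice.*

**Proof:** Given the trees, order the parents of $X$ by the least depth at which its tree tests them, breaking ties arbitrarily. The path to a shallowest test of $P$ assigns only parents that precede $P$, and forces $P\to X$ to be active. If a cycle violated the property, these assignments for its edges would concern disjoint sets of variables. Some state would then activate the whole cycle.

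Conversely, given the orders, use the domains from the proof of Theorem 1. Let $X$ test its parents in order, stopping at the first whose value is not $X$. These trees have polynomial size, and every edge is active in some state. The two edges supplied by the property are never active together, since $Z$ cannot have both values $X$ and $Y$. □

The realizable graphs lie strictly between the two classes just described. Let $H_k$ have edges in both directions between any two of $X_1,\dots,X_k,Y$, and a root $R$ with children $X_1,\dots,X_k$.

**Proposition 3** *$H_2$ has no trap but is not realizable. $H_3$ is realizable but has no tree-structured realization.*

**Proof:** A trap in $H_2$ would contain at least two of $X_1,X_2,Y$, and not $R$. Any two of these are children of the third, and $X_1,X_2$ are children of $R$. So there is no trap.

If $Y$ reads the same $X_i$ in every state, then $Y\to X_i$ can never be active. This happens whenever $Y$ has a decision tree. It also happens in $H_2$: a context of $Y$ omitting $X_1$ and one omitting $X_2$ would be compatible, hence equal, hence empty.

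To realize $H_3$, let the $X_i$ be binary, with indices modulo 3. Give $Y$ the three contexts $\{X_{i+1}=0,X_{i+2}=1\}$ and the two constant assignments to $X_1,X_2,X_3$. These partition the eight assignments, in the pattern of Berry's stable but non-sequential function [3].

Let $D(R)=\{1,2,3\}$. The variable $X_i$ reads $R$. If $R=i$, it reads $X_{i+1}$ and $X_{i+2}$, and if these are $0$ and $1$ respectively, it also reads $Y$. Every edge is active in some state. When $R=i$, the only possible active cycle is between $X_i$ and $Y$. But $X_i$ then reads $Y$ exactly when $Y$ does not read $X_i$. □

## 4 Realizability and Complexity Results

Call a vertex *wide* if it has more than five parents. Any larger constant would serve equally well. Call a graph *nearly acyclic* if deleting one edge makes it acyclic.

**Theorem 3** *Deciding whether a graph is realizable is NEXP-complete. For graphs with at most $h$ wide vertices, the problem is*

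1. *$\Sigma_2^p$-complete if $h=0$;*
2. *PSPACE-complete if $h=1$;*
3. *NEXP-complete for every $h\ge2$.*

*The lower bounds hold for nearly acyclic graphs, whether domains are unrestricted or limited to three values.*

**Proof:** (outline; the full proof is in the appendix)

1. Domains no larger than the number of edges suffice. This gives the NEXP and $\Sigma_2^p$ upper bounds.
2. Once the contexts of all other variables are fixed, a variable has a unique finest set of contexts that creates no cycle. It can be explored in polynomial space.
3. One graph construction forces chosen variables to partition a Boolean cube into subcubes, subject to constraints given by a circuit.
4. A single large cube can then evaluate a quantified Boolean formula. Two large cubes can encode a 3-coloring of an exponentially large graph.

By the nondeterministic time hierarchy theorem, an NEXP-complete problem is not in NP. It is not in coNP either, since that would give NP = coNP = NEXP. So realizability has neither short certificates nor short refutations in general. The next theorem shows directly that realizations can be large.

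**Theorem 4** *For infinitely many $n$ there is a realizable, nearly acyclic graph with $n$ vertices, one of them wide, all of whose realizations have $2^{\Omega(n)}$ rules.*

The criteria of Section 3 stay in the polynomial hierarchy whatever the in-degrees, and so does checking a given BKB.

**Theorem 5** *Deciding whether a graph has a tree-structured realization is $\Sigma_2^p$-complete. Deciding whether a graph has no trap is coNP-complete. Deciding whether a given BKB is total is coNP-complete. All three hold for nearly acyclic graphs.*

The last problem is the one left open after Theorem 6 in [12]. Its answer parallels Malik's for circuits [8]. Theorems 4 and 5 are proved in the appendix.

Small strongly connected components were suggested in [12] as a source of easy cases. They do make realizability easy.

**Proposition 4** *For each fixed $c$, realizability is decidable in polynomial time for graphs whose strongly connected components have at most $c$ vertices.*

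**Proof:** For a component $C$, group its outside parents according to their sets of children in $C$. Let $G_C$ consist of the subgraph on $C$ and one root for each group, with the children that the group has in $C$. Only finitely many graphs $G_C$ are possible. It thus suffices to show that $G$ is realizable exactly when every $G_C$ is.

Given an acyclic scheme for $G$, let each $X\in C$ additionally read all its parents outside $C$. This preserves (1) and acyclicity. Merging each group into one root with the product domain gives a scheme for $G_C$.

Conversely, take schemes for all the $G_C$. Let the value of a vertex $V$ be a tuple. It holds a value of $V$ for its own component, and a value of the corresponding root for each other component containing a child of $V$. Take the value of each root of $G_C$ from one fixed member of its group. Let $X\in C$ read all its outside parents, and read inside $C$ as the scheme for $G_C$ prescribes. This satisfies (1) and uses every edge. It is acyclic because every cycle lies in one component. □

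## 5 Discussion

Cycles in a total BKB must be coordinated by common parents. For influence graphs, Theorem 1 says that this is the only requirement. Once the graph also limits what a rule may mention, mutual exclusion turns the choice of rules into a tiling problem, and one backward edge suffices to make it NEXP-complete.

For a knowledge engineer there is a simple remedy. By Theorem 2, any loopless graph becomes realizable after adding a root that is a parent of every vertex: place that root first in every order. The hard cases are those in which no variable is allowed such a global view.

Two questions remain. The realizations in our reductions use three-valued variables, and we have not settled the classification for binary domains. Also, [12] mentions a relaxation of totality in which rules may be omitted after inferences of weight zero. Our arguments combine values from different states freely, and do not cover that relaxation.

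## Appendix

### Upper bounds for Theorem 3

**Lemma 1** *A realizable graph with $m$ edges has a realization with domains of size at most $\max(2,m)$.*

**Proof:** For each edge, fix a complete state in which it is active. Keep only the values occurring in these states, retaining others as needed to leave two per variable. The restricted scheme is acyclic and has the same graph. □

One can therefore guess a scheme and check all complete states in exponential time, so realizability is in NEXP. Without wide vertices the scheme has polynomial size. Property (1) and the use of every edge are then checked in polynomial time, and acyclicity is a coNP condition. This gives membership in $\Sigma_2^p$.

Now suppose that the graph is loopless and $Y$ is its only wide vertex. In polynomial space, enumerate the domains and the functions $\rho_X$ for $X\ne Y$. Discard a choice if it violates (1), fails to use some edge entering a vertex other than $Y$, or has an active cycle avoiding $Y$. It remains to decide whether a suitable $\rho_Y$ exists.

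A *point* is an assignment to $Pa(Y)$. A *box* is the set of points containing a given partial assignment. Choosing $\rho_Y$ amounts to partitioning the points into boxes. The *line* through a point $u$ in direction $P$ is the box obtained by letting $P$ vary. Call it *dangerous* if some complete state containing $u$ has an active path from $Y$ to $P$. This does not depend on $\rho_Y$, and can be tested in polynomial space.

The scheme is acyclic exactly when $Y$ does not read $P$ at any such $u$, that is, when every dangerous line lies within one box of the partition. Call such partitions *safe*.

Define *spanned* boxes inductively. Single points and dangerous lines are spanned. If two spanned boxes intersect, the smallest box containing both is spanned. (This is a variant of the cube-merging process of bootstrap percolation [1].) By induction, a spanned box lies within one box of every safe partition. The maximal spanned boxes are pairwise disjoint and cover all points, so they form a safe partition that refines all the others. Hence a safe partition using all edges into $Y$ exists exactly when every parent of $Y$ is fixed in some maximal spanned box.

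A box other than a point or a dangerous line is spanned exactly when it is the smallest box containing two intersecting spanned boxes that are *properly* contained in it. Proper sub-boxes have fewer free variables. This gives a recursive test of depth at most $|Pa(Y)|$, which runs in polynomial space. Enumerating boxes then decides the condition above in PSPACE. □

### The graph construction

A *subcube* of $\{0,1\}^I$ is obtained by fixing some coordinates. A *tiling* is a partition into at least two subcubes, called *cells*. A *link* is a one-dimensional subcube. It is written as a word over $\{0,1,*\}$ with a single $*$, whose position is its *direction*. A partition *cuts* a link if the two points of the link lie in different cells. Every tiling cuts some link.

**Definition 5** An instance of the *cutting problem* consists of disjoint non-empty sets $I_1,\dots,I_k$, where $k\ge0$, and a set $F$ of *forbidden* tuples $(e_1,\dots,e_k)$, where $e_j$ is a link of $\{0,1\}^{I_j}$. The set $F$ is given by a nondeterministic Boolean circuit. A *solution* is a tiling of each cube such that no forbidden tuple has all its links cut.

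Put $I=\bigcup_j I_j$, and view a tuple of links as a word in $\{0,1,*\}^I$. The size of an instance is $|I|$ plus the size of the circuit.

**Lemma 2** *From an instance of size $M$ one can construct in polynomial time a nearly acyclic graph with $O(M)$ vertices that is realizable if and only if the instance has a solution. It has vertices $Y_1,\dots,Y_k$ with $|Pa(Y_j)|=|I_j|$, and all other vertices have at most five parents. If it is realizable, three values per variable suffice.*

**Proof:** We first express $F$ by forbidden pairs, as in [7]. Encode $0,1,*$ as $00,01,10$. Convert the circuit into a CNF of size $O(M)$ whose satisfying assignments restrict to exactly the codes of the words in $F$. By the usual copying of variables, we may assume that clauses have at most three literals and that each literal occurs at most twice.

Form *layers* $L_1,\dots,L_q$ of vertices:

- for each $i\in I$, a layer $\{U_i^0,U_i^1,U_i^*\}$;
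- for each Boolean variable, a layer with its two values;
- for each clause, a layer with its literal occurrences.

Declare a *conflict* between each literal occurrence and the value that falsifies it. Also declare a conflict between $U_i^a$ and each of the two bit values at position $i$ that disagree with the code of $a$. A *selection* takes one vertex from each layer and contains no conflict. Its vertices $U_i^a$ spell a word, and the words spelled by selections are exactly those in $F$.

*The graph.* Add vertices $Y_0,\dots,Y_k$, vertices $P_i$ for $i\in I$, and junctions $J_1,\dots,J_q$. Write $J_0=Y_k$. The edges are:

- $Y_{j-1}\to P_i\to Y_j$ for $i\in I_j$;
- $J_{\ell-1}\to V\to J_\ell$ for $V\in L_\ell$;
- the *side edges* $P_i\to U_i^0$ and $P_i\to U_i^1$;
- the *return edge* $J_q\to Y_0$.

Declare the two ends of each side edge to be a conflict too. Finally, for every conflict add a new root, its *switch*, whose children are the two conflicting vertices.

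The graph is acyclic without the return edge. Each $U_i^a$ has at most three switches and two other parents. Each Boolean value has at most four switches and one other parent. All remaining vertices, apart from $Y_1,\dots,Y_k$, have at most three parents.

*From a solution to a realization.* Let $D(P_i)=\{0,1,2\}$, let the values of a switch be its two children, and let all other variables be binary.

Each cell of the $j$-th tiling, viewed as a partial assignment to the $P_i$, is a context of $Y_j$. So is each full assignment to $Pa(Y_j)$ that contains none of these. The contexts partition $\{0,1,2\}^{I_j}$. Every cell fixes a coordinate, so $Y_j$ reads all its parents when they all equal 2.

Every other variable first reads its switches, if it has any. It is *awake* if they all name it, and otherwise it reads nothing more. An awake $U_i^b$ with $b\in\{0,1\}$ reads $P_i$, and reads its preceding junction exactly when $P_i=b$. Any other awake variable reads all its parents. This is a reading scheme, and every edge is active in some state.

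Suppose a cycle is active in a state $S$. No switch lies on a cycle, so every vertex of the cycle that has a switch is awake. Hence the cycle contains no conflict, and in particular no side edge. It therefore passes through one vertex $P_{i_j}$ with $i_j\in I_j$ for each $j$, and then through a selection.

This selection spells some $(e_1,\dots,e_k)\in F$. It must use $U_{i_j}^*$, so $e_j$ has direction $i_j$. For every other $i\in I_j$, the value of $P_i$ in $S$ is the $i$-th symbol of $e_j$. Some $e_j$ is not cut. The cell containing it leaves $i_j$ free and is a context contained in $S$. Thus $Y_j$ does not read $P_{i_j}$, a contradiction.

*From a realization to a solution.* Take any acyclic scheme with this graph, over any domains. For each edge, fix a *witness* state in which it is active. For $b\in\{0,1\}$, let $\zeta_i^b$ be the value of $P_i$ in the witness of the edge entering $U_i^b$ from its junction.

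For $u\in\{0,1\}^{I_j}$, let $r_j(u)$ be the set of $i$ such that $Y_j$ reads $P_i$ when its parents have the values $(\zeta_i^{u_i})_{i\in I_j}$. This set is non-empty. By (1), $r_j(u')=r_j(u)$ whenever $u'$ agrees with $u$ on $r_j(u)$. So the subcubes

$$\{u' : u' \text{ agrees with } u \text{ on } r_j(u)\}$$

form a tiling. It cuts the link through $u$ in direction $i$ exactly when $i\in r_j(u)$.

Suppose that these tilings cut all links of some $(e_1,\dots,e_k)\in F$, with directions $i_1,\dots,i_k$. Choose a selection spelling this tuple. Let $\Gamma$ be the cycle that follows

$$Y_0\to P_{i_1}\to Y_1\to\dots\to P_{i_k}\to Y_k,$$

continues through the selected vertices and the junctions, and ends with the return edge. It contains no conflict. Hence its vertices other than $Y_1,\dots,Y_k$ have pairwise disjoint parent sets.

On each of these parent sets, copy the witness of the corresponding edge of $\Gamma$. By (1), all edges of $\Gamma$ are now active, except possibly those entering $Y_1,\dots,Y_k$. Wherever the tuple has a symbol $b\in\{0,1\}$, the variable $P_i$ has received the value $\zeta_i^b$. The variables $P_{i_j}$ lie in none of the copied sets, so we may put $P_{i_j}=\zeta_{i_j}^0$. Since $e_j$ is cut, $Y_j$ then reads $P_{i_j}$. Thus $\Gamma$ is active in any completion, a contradiction. □

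### Lower bounds for Theorem 3

By Lemma 2, it suffices to prove hardness of the cutting problem in three cases.

**Cubes of dimension two.** Deciding $\exists y\,\forall x\,\neg\varphi(x,y)$ for a Boolean formula $\varphi$ is $\Sigma_2^p$-complete [14]. Use one square for each bit $y_j$, and call its two links through $00$ by the names $e(0)$ and $e(1)$. Forbid $(e(y_1),\dots,e(y_k))$ exactly when $\exists x\,\varphi(x,y)$.

Every tiling of a square cuts at least one of $e(0),e(1)$. Splitting the square in half cuts exactly one, and either can be chosen. So a solution exists exactly when the sentence is true. The resulting graph has no wide vertex.

**One cube.** Here $F$ is a set of links, which we call *marked*, and a solution is a tiling that cuts none of them. Deciding the truth of a closed prenex Boolean formula $\Phi$ is PSPACE-complete [14], and so is deciding its falsity.

We define a cube $Q$, two distinct points $p,p'$ called *ports*, and a set of marked links. The cube and the ports depend only on the quantifier prefix. The following will hold for partitions of $Q$ into subcubes.

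- (a) If $\Phi$ is true, the only partition that cuts no marked link is $\{Q\}$.
- (b) If $\Phi$ is false, some partition cuts no marked link and has $\{p\}$ and $\{p'\}$ as cells.

The recursion is similar in spirit to Riedl's construction of large minimal percolating sets [11].

If $\Phi$ has no quantifiers, take the cube $\{0,1\}$ with ports $0$ and $1$. Mark its link exactly when $\Phi$ is true.

Otherwise let $\Phi_0,\Phi_1$ result from substituting for the outermost variable. Let $Q,p,p'$ be their common cube and ports. The new cube will contain a copy of $Q$ for each $\Phi_b$, carrying its marks. If $\Phi_b$ is true, then by (a) this copy lies within one cell of any partition that cuts no marked link.

*Existential quantifier.* Use $\{0,1\}\times Q$, with the copy for $\Phi_b$ at $\{b\}\times Q$. Mark also the link $(*,p)$. The new ports are $(0,p')$ and $(1,p')$.

If some $\Phi_b$ is true, the cell containing its copy also contains $(*,p)$, and so is the whole cube. If both are false, take the two partitions given by (b) and merge the cells $\{(0,p)\}$ and $\{(1,p)\}$.

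*Universal quantifier.* Use $\{0,1\}^4\times Q$, with the copy for $\Phi_0$ at $1100\times Q$ and the copy for $\Phi_1$ at $0011\times Q$. Mark also

$$({*}100,\,p),\quad(1{*}00,\,p'),\quad(00{*}1,\,p),\quad(001{*},\,p').$$

The new ports are $(1111,p)$ and $(1111,p')$. Put $B_0={*}{*}00\times Q$ and $B_1=00{*}{*}\times Q$.

If $\Phi_b$ is true, the cell containing its copy contains the two new links at its ports, and hence contains $B_b$. If both are true, then $B_0$ and $B_1$ lie in the same cell because they intersect. That cell is the whole cube.

Suppose at most one is true. For a true $\Phi_b$, take $B_b$ as a cell. For a false $\Phi_b$, partition its copy as in (b), and enlarge the two port cells to the two new links. The cells for $\Phi_b$ always lie in $B_b$, and for a false $\Phi_b$ they avoid $B_0\cap B_1=0000\times Q$. So all these cells are disjoint. Make every remaining point a cell by itself. This cuts no marked link and isolates the new ports, proving (b).

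The dimension is linear in the number of quantifiers. Whether a link is marked can be decided in polynomial time, by following the recursion into the unique copy containing it, if any. We thus obtain in polynomial time an instance that has a solution exactly when $\Phi$ is false.

**Two cubes.** It is NEXP-complete to decide whether a graph on $\{0,1\}^m$, with adjacency given by a circuit, is 3-colorable [10]. Use two copies of $\{0,1\}^m\times\{0,1\}^3$. Let $T=\{0,1\}^m\times\{111\}$. For $a\in\{1,2,3\}$, let $e(z,a)$ be the link through $(z,000)$ in the $a$-th of the last three directions. Forbid:

- every pair in which either link lies in $T$;
- the pairs $(e(z,a),e(z,b))$ with $a\ne b$;
- the pairs $(e(z,a),e(z',a))$ with $z,z'$ adjacent.

Given a proper coloring $c$, tile both cubes by $T$, the subcubes $\{(z,v):v_{c(z)}=0\}$ for each $z$, and single points. This cuts no link in $T$, and cuts $e(z,a)$ only for $a=c(z)$. So it is a solution.

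Conversely, take a solution. Each tiling cuts some link, so the other cuts no link in $T$. Thus in both tilings $T$ lies within one cell. If a tiling cut none of $e(z,1),e(z,2),e(z,3)$, the cell of $(z,000)$ would contain $\{z\}\times\{0,1\}^3$. It would then contain $T$ as well, and be the whole cube.

So we may choose colors $c_1(z),c_2(z)$ such that the $j$-th tiling cuts $e(z,c_j(z))$. The second kind of forbidden pair gives $c_1=c_2$. The third shows that this coloring is proper. This completes the proof of Theorem 3. □

### Proof of Theorem 4

Use the single cube $\{0,1\}^m\times\{0,1\}^2$ with $m\ge4$. Let $T=\{0,1\}^m\times\{11\}$, and define $e(z,1),e(z,2)$ through $(z,00)$ as above. Mark all links in $T$. Mark $e(z,1)$ when $z$ has even parity, and $e(z,2)$ when it has odd parity. A circuit of size $O(m)$ recognizes the marks, so the graph of Lemma 2 has $O(m)$ vertices.

Let $c(z)$ be the unmarked direction at $(z,00)$. The tiling by $T$, the subcubes $\{(z,v):v_{c(z)}=0\}$ and single points is a solution. Hence the graph is realizable.

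Now take any realization, and the solution extracted from it in Lemma 2. As in the coloring argument, this solution cuts one of $e(z,1),e(z,2)$, and necessarily only the unmarked one. Therefore $r_1(z,00)$ changes whenever a coordinate $i$ of $z$ is flipped. This forces both $i\in r_1(z,00)$ and $\zeta_i^0\ne\zeta_i^1$. So the $2^m$ points $(z,00)$ give $2^m$ distinct contexts of $Y_1$. □

### Proof of Theorem 5

The criterion of Theorem 2 has the form "there are orders such that for all cycles", so it is in $\Sigma_2^p$. For hardness, use the reduction with cubes of dimension two. When each square is split in half, the realization built in Lemma 2 is tree-structured. When there is no solution, there is no realization of any kind.

A trap can be guessed and checked in polynomial time, so having no trap is in coNP. For totality, first check consequent-completeness and the weight sums. By Proposition 1, any remaining failure is shown by a complete state in which some variable has no context or some cycle is active. So totality is in coNP.

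For both lower bounds, apply Lemma 2 with $k=0$ to an arbitrary circuit. The empty tuple is forbidden exactly when the circuit is satisfiable, so the graph is realizable exactly when the circuit is unsatisfiable. In that case it has no trap, by Theorem 1. If the circuit is satisfiable, all vertices of the cycle $\Gamma$ have pairwise disjoint parent sets, and so they form a trap.

Finally, for $k=0$ the reading scheme in Lemma 2 is defined without reference to a solution. With uniform weights it gives a BKB of polynomial size, which is total exactly when the circuit is unsatisfiable. □
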